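# Weighted weak duality forces joint $K$-$F$ convexity of all but $n+m$ objectives in higher-order symmetric programs with complete kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Debnath, Gupta and Kumar proved weak duality under $K$-$F$ convexity for a Wolfe type higher-order symmetric dual pair in $R^n\times R^m$, with an ordering cone $K\supseteq R^k_+$ and a separate direction for each objective. We determine how far this hypothesis can be relaxed. Fix a base point of the pair. Suppose that the gradients of the higher-order terms are surjective there and that weak duality holds there in weighted form. Then the sum of the two convexity inequalities holds at that point, with linear functionals, once at most $n+m$ objectives are deleted. For every such cone, the exact worst-case number of deletions is $\min\{n+m,\tau(K)\}$. Here $\tau(K)$ is the least size of an index set meeting the support of every nonzero vector of the dual cone. This number is attained by programs with quartic higher-order terms and no duality gap. The upper bound rests on a colorful Helly theorem with constrained weights.

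**MSC:** 90C29; 90C46; 49N15; 52A35

**Keywords:** symmetric duality; higher-order $K$-$F$ convexity; weak duality; support function; colorful Helly theorem

## 1 Introduction

The first-order Wolfe type symmetric program associated with a map $f:R^n\times R^m\to R^k$ is

$$
\begin{aligned}
\text{(P)}\quad & K\text{-minimize } f(x,y)-[y^T\nabla_y(\lambda^Tf)(x,y)]e\\
&\text{subject to } -\nabla_y(\lambda^Tf)(x,y)\in C_2^+,\quad x\in C_1,\quad \lambda\in\operatorname{int}K^+,\quad \lambda^Te=1,
\end{aligned}
$$

where $K,C_1,C_2$ are convex cones and $e\in\operatorname{int}K$. Its dual interchanges the roles of $x$ and $y$. Higher-order versions add auxiliary functions of new direction variables. We call these functions *kernels*.

Chen [1] obtained multiobjective higher-order symmetric duality under $F$-convexity, and Agarwal *et al.* [2] worked over cones with higher-order $K$-$F$ convexity. Suneja and Louhan [3] treated differentiable Wolfe and Mond-Weir type pairs. Debnath *et al.* [4] added support functions to the Wolfe type pair and proved weak duality when $R^k_+\subseteq K$. In their model, each objective has its own direction variable. In all four papers generalized convexity is used as a sufficient condition.

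Converses are known in first-order theory. Craven and Glover [5] characterized invexity, and Martin [6] found a variant that is necessary and sufficient for Wolfe weak duality. Hernández-Jiménez *et al.* [7] developed multiobjective characterizations. Such results rely on linearity in the multipliers. Higher-order constraints are nonlinear in the directions, so a theorem of the alternative no longer gives a converse. We know of no earlier converse for the pair in [4].

In this paper we measure the distance between the hypothesis and the conclusion of the weak duality theorem of [4]. The measure is the least number of objectives that must be deleted, at a given base point, for the sum of the two convexity inequalities to hold. We assume weak duality in the weighted form that the proof in [4] delivers. We also assume that the kernels are complete, a surjectivity condition on their gradients (Definition 3.3). The results are as follows.

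- At most $\min\{n+m,\tau(K)\}$ objectives need to be deleted, however large $k$ is (Theorem 3.2).
- This number is attained with quartic kernels for every $K\supseteq R^k_+$, all constraint cones with interior and all support terms (Theorem 3.3).
- If the kernels are polynomials of degree at most three and $\tau(K)\ge2$, no deletion is needed (Theorem 3.4).
- The summed convexity inequality is equivalent to weighted weak duality for the pair in which each objective is listed $n+m+1$ times. In general, $n+m$ copies are too few (Theorem 3.5 and Example 3.1).

The separate directions are essential: with one common direction, all $k$ objectives may have to be deleted (Remark 3.3).

The main tool, Theorem 2.1, extends the half-space case of Lovász's colorful Helly theorem [8], in the form given by Kalai and Meshulam [9], to weights confined to a compact convex set. The constrained colorful Carathéodory theorem of Blagojević [10] restricts the admissible transversals instead; see [11] for an overview of related results. Our proof combines a general position count, of the kind used for the Shapley-Folkman lemma [12], with Browder's partition of unity device [13].

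## 2 Definitions and preliminaries

Throughout, $K\subseteq R^k$ is a closed convex pointed cone containing $R^k_+$, and $e\in\operatorname{int}K$ is fixed. The closed convex cones $C_1\subseteq R^n$ and $C_2\subseteq R^m$ have nonempty interiors and lie in open sets $S_1$ and $S_2$. The sets $D\subseteq R^n$ and $E\subseteq R^m$ are nonempty, compact and convex.

A superscript $+$ denotes the positive dual cone, and $S(x|D)=\max_{w\in D}x^Tw$. A real function is *sublinear* if it is subadditive and positively homogeneous. We put $I=\{1,\dots,k\}$ and $N=n+m$.

**Definition 2.1** The sets of weights are

$$\Lambda=\{\lambda\in K^+:\lambda^Te=1\},\qquad \Lambda^\circ=\Lambda\cap\operatorname{int}K^+ .$$

For $J\subseteq I$, let

$$\Lambda_J=\{\lambda\in\Lambda:\lambda_j=0\text{ for all }j\in J\},\qquad K_J=\{t\in R^k:\lambda^Tt\ge0\text{ for all }\lambda\in\Lambda_J\}.$$

The set $\Lambda$ is a compact convex subset of $R^k_+$, and $\Lambda^\circ$ is its relative interior. Vectors in $\Lambda^\circ$ have positive coordinates, and $\kappa=\min_{\lambda\in\Lambda}\sum_i\lambda_i$ is positive.

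The cone $K_J$ is the closure of the sum of $K$ and the coordinate subspace indexed by $J$. It is the ordering that remains when the objectives in $J$ are deleted, and $K_\emptyset=K$.

**Definition 2.2** We put $\tau(K)=\min\{|J|:\Lambda_J=\emptyset\}$.

Thus $\tau(R^k_+)=k$. More generally, let $1\le j<k$ and let $K^+$ consist of the vectors $\lambda\ge0$ with $j\max_i\lambda_i\le\sum_i\lambda_i$. Then $\tau(K)=k-j+1$.

In the next theorem only, $\Lambda$ may be any nonempty compact convex subset of $R^k_+$, with $\Lambda_J$ defined as above.

**Theorem 2.1** (Colorful Helly theorem with constrained weights) *Let $X\subseteq R^N$ be nonempty, closed and convex, and let $s:X\to R$ be continuous and convex. Let $\mathcal L_1,\dots,\mathcal L_k$ be nonempty finite families of affine functions on $R^N$, and put*

$$W(\lambda,\xi)=\sum_{i=1}^k\lambda_i\min_{\ell\in\mathcal L_i}\ell(\xi)-s(\xi).$$

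*Assume that*

- (I) *$X$ is bounded, or $\max_{\lambda\in\Lambda}W(\lambda,\xi)\to-\infty$ as $|\xi|\to\infty$ in $X$;*
- (II) *$\sup_X\big(\sum_i\lambda_i\ell_i-s\big)\ge0$ for every choice of $\ell_i\in\mathcal L_i$ and every $\lambda\in\Lambda$ that lies in the relative interior of $\Lambda$ or has a zero coordinate.*

*Then there are $\xi\in X$ and $J\subseteq I$ with $|J|\le N$ such that $W(\lambda,\xi)\ge0$ for all $\lambda\in\Lambda_J$.*

*Proof* Let $J(\xi)$ be the set of indices $i$ for which at least two members of $\mathcal L_i$ attain the minimum at $\xi$. We first reduce to the case

$$|J(\xi)|\le N\quad\text{for all }\xi. \tag{1}$$

Add to each member of each family its own constant from $(0,\varepsilon)$. This preserves (I) and (II). Fix $N+1$ families and two members in each. If all $N+1$ pairs tie at one point, then the $N+1$ differences of their constants form a vector in the image of a fixed affine map $R^N\to R^{N+1}$. This happens only for a null set of constants. Hence almost every choice of constants gives (1).

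Suppose that the theorem holds under (1). Let $\varepsilon\to0$ along a sequence on which the resulting set $J$ is constant. If $\Lambda_J$ is empty, there is nothing to prove. Otherwise (I) shows that the resulting points are bounded, and any cluster point satisfies the conclusion for the original families.

Now assume (1), and suppose that the conclusion fails. Then for every $\xi\in X$ there is $\lambda^\xi\in\Lambda_{J(\xi)}$ with $W(\lambda^\xi,\xi)<0$. Fix $\xi^0\in X$ and put $c_0=\min_{\lambda\in\Lambda}W(\lambda,\xi^0)$. By (I), there is $\rho>|\xi^0|$ such that

$$W(\lambda,\xi)<c_0\quad\text{for all }\lambda\in\Lambda\text{ and all }\xi\in X\text{ with }|\xi|\ge\rho. \tag{2}$$

Let $X_\rho=\{\xi\in X:|\xi|\le\rho\}$.

The sets $Z_i=\{\xi:i\in J(\xi)\}$ are closed. So each $\xi\in X_\rho$ has a neighborhood on which $J(\cdot)\subseteq J(\xi)$ and $W(\lambda^\xi,\cdot)<0$. Combine the vectors $\lambda^\xi$ by a partition of unity subordinate to a finite subcover. Since $W$ is affine in $\lambda$, we obtain a continuous map $\mu:X_\rho\to\Lambda$ with

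$$\mu(\xi)\in\Lambda_{J(\xi)},\qquad W(\mu(\xi),\xi)<0. \tag{3}$$

Take $\lambda^\circ$ in the relative interior of $\Lambda$ and put

$$\lambda(\xi)=(1-t(\xi))\mu(\xi)+t(\xi)\lambda^\circ,\qquad t(\xi)=\delta\min\Big\{1,\operatorname{dist}\Big(\xi,\bigcup_iZ_i\Big)\Big\},$$

where the distance to the empty set is $+\infty$. For small $\delta>0$, the map $\lambda(\cdot)$ also satisfies (3). Moreover, $\lambda(\xi)$ has a zero coordinate if $J(\xi)\ne\emptyset$, and it lies in the relative interior of $\Lambda$ otherwise.

Choose $\ell_i^\xi\in\mathcal L_i$ attaining the minimum at $\xi$, and define

$$\Theta(\xi,\zeta)=\sum_{i=1}^k\lambda_i(\xi)\ell_i^\xi(\zeta)-s(\zeta).$$

This function is concave in $\zeta$. It is also jointly continuous. Indeed, $\ell_i^\xi$ is locally constant outside $Z_i$, while $\lambda_i(\cdot)$ vanishes on $Z_i$ and $\mathcal L_i$ is finite.

The map sending $\xi$ to the set of maximizers of $\Theta(\xi,\cdot)$ on $X_\rho$ therefore has a closed graph and nonempty convex values. By Kakutani's theorem [14], it has a fixed point $\bar\xi$. We have

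$$W(\lambda(\bar\xi),\bar\xi)=\Theta(\bar\xi,\bar\xi)\ge\Theta(\bar\xi,\xi^0)\ge c_0,$$

so $|\bar\xi|<\rho$ by (2). By concavity, $\bar\xi$ maximizes $\Theta(\bar\xi,\cdot)$ on all of $X$. The maximum is negative by (3), which contradicts (II). $\square$

**Remark 2.1** Let $\Lambda$ be the standard simplex, let $s=0$, and let $X$ be compact. Then (II) says that every choice of one set $\{\ell_i\ge0\}$ from each family has a common point in $X$. The conclusion says that all but $N$ of the families share a point. This is the classical case [8, 9]. For general $\Lambda$, each inequality couples several families.

## 3 Problem formulation

For $i\in I$, let $f_i:S_1\times S_2\to R$ be differentiable, and let the kernels $g_i:S_1\times S_2\times R^n\to R$ and $h_i:S_1\times S_2\times R^m\to R$ be differentiable. A *base point* is a quadruple

$$\omega=(x,y,u,v)\in C_1\times S_2\times S_1\times C_2 .$$

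Suppressing $\omega$, we write $\sigma=S(x|D)+S(v|E)$ and

$$
\begin{aligned}
a_i(r)&=\nabla_xf_i(u,v)+\nabla_rg_i(u,v,r), &\alpha_i(r)&=f_i(u,v)+g_i(u,v,r)-r^T\nabla_rg_i(u,v,r),\\
b_i(p)&=\nabla_yf_i(x,y)+\nabla_ph_i(x,y,p), &\beta_i(p)&=f_i(x,y)+h_i(x,y,p)-p^T\nabla_ph_i(x,y,p).
\end{aligned}
$$

Objective $i$ has its own direction $q_i=(r_i,p_i)\in R^n\times R^m$. Put $a=\sum_i\lambda_ia_i(r_i)$ and $b=\sum_i\lambda_ib_i(p_i)$. The pair studied in [4] is

$$
\begin{aligned}
\text{(WHP)}\quad&K\text{-minimize }\ \Phi=(\beta_i(p_i))_{i\in I}+[S(x|D)-y^Tb]\,e\\
&\text{subject to }\ z-b\in C_2^+,\quad\lambda\in\Lambda^\circ,\quad x\in C_1,\quad z\in E,\\[4pt]
\text{(WHD)}\quad&K\text{-maximize }\ \Psi=(\alpha_i(r_i))_{i\in I}-[S(v|E)+u^Ta]\,e\\
&\text{subject to }\ a+w\in C_1^+,\quad\lambda\in\Lambda^\circ,\quad v\in C_2,\quad w\in D.
\end{aligned}
$$

**Definition 3.1** *Weighted weak duality* holds at $\omega$ if $\lambda^T(\Phi-\Psi)\ge0$ for all feasible points of the two programs with base point $\omega$ and a common weight $\lambda$.

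**Remark 3.1** The conclusion stated in [4] is $\Psi-\Phi\notin K\setminus\{0\}$. Its hypotheses remain true when $K$ is enlarged. Weighted weak duality is exactly this conclusion for all closed convex pointed cones $K'\supseteq K$, each with its own admissible weights.

Indeed, weighted weak duality gives the conclusion for $K'$ because $\operatorname{int}K'^+\subseteq\operatorname{int}K^+$. Conversely, suppose that $t=\Psi-\Phi$ satisfies $\lambda^Tt>0$. Then $K'=K+R_+t$ is closed and pointed, $\lambda\in\operatorname{int}K'^+$, and $t\in K'\setminus\{0\}$.

Call sublinear functions $F:R^n\to R$ and $G:R^m\to R$ *admissible* at $\omega$ if

$$F(c)+u^Tc\ge0\quad(c\in C_1^+),\qquad G(c)+y^Tc\ge0\quad(c\in C_2^+).$$

These are conditions (A) and (B) of [4]. At $\omega$, the two higher-order convexity hypotheses of [4, Theorem 3.1] say that, for all directions,

$$\big(f_i(x,v)-\alpha_i(r_i)+e_i(x-u)^Tw-F(a_i(r_i)+e_iw)\big)_{i\in I}\in K, \tag{4}$$

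$$\big(\beta_i(p_i)-f_i(x,v)+e_i(v-y)^Tz-G(e_iz-b_i(p_i))\big)_{i\in I}\in K. \tag{5}$$

Adding the same constant to $g_i$ and $h_i$ leaves $\Phi-\Psi$ unchanged, but shifts (4) and (5) in opposite directions. A converse must therefore concern their sum. Add (4) and (5) and use $x^Tw+v^Tz\le\sigma$. This gives $\Delta\in K$, where

$$\Delta_i=\beta_i(p_i)-\alpha_i(r_i)+e_i(\sigma-u^Tw-y^Tz)-F(a_i(r_i)+e_iw)-G(e_iz-b_i(p_i)). \tag{6}$$

**Definition 3.2** The data are *jointly $K$-$F$ convex outside $J$* at $\omega$ if there are admissible $F,G$ such that $\Delta\in K_J$ for all directions and all $(w,z)\in D\times E$. The *defect* $\nu(\omega)$ is the least size of such a set $J$.

For $K=R^k_+$, the condition is simply $\Delta_i\ge0$ for $i\notin J$.

**Definition 3.3** The kernels are *complete* at $\omega$ if each of the maps $\nabla_rg_i(u,v,\cdot)$ and $\nabla_ph_i(x,y,\cdot)$ has the following property: every bounded subset of the target space is contained in the image of a bounded set.

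In particular, all the maps $a_i$ and $b_i$ are then surjective. Quadratic kernels with nonsingular Hessians are complete. So are kernels with $g_i/|r|\to+\infty$ and $h_i/|p|\to-\infty$, as one sees by minimizing $g_i-c^Tr$ and maximizing $h_i-c^Tp$.

We first record what the argument of [4] proves.

**Theorem 3.1** (Weak duality) *If $\nu(\omega)=0$, then weighted weak duality holds at $\omega$.*

*Proof* For feasible points, sublinearity and admissibility give

$$\sum_i\lambda_iF(a_i(r_i)+e_iw)\ge-u^T(a+w),\qquad\sum_i\lambda_iG(e_iz-b_i(p_i))\ge-y^T(z-b).$$

Hence $0\le\lambda^T\Delta\le\sum_i\lambda_i(\beta_i(p_i)-\alpha_i(r_i))+\sigma+u^Ta-y^Tb=\lambda^T(\Phi-\Psi)$. $\square$

For the converse, put $C=C_1\times C_2$. For $\xi=(\xi',\xi'')\in R^n\times R^m$ and $q=(r,p)$, define

$$
\begin{aligned}
\ell_i(\xi;q)&=\beta_i(p)+b_i(p)^T(\xi''-y)-\alpha_i(r)-a_i(r)^T(\xi'-u),\\
s(\xi)&=S(\xi'|D)+S(\xi''|E)-\sigma .
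\end{aligned}
$$

**Lemma 3.1** *Let $\lambda\in\Lambda$, and let $q_1,\dots,q_k$ be any directions.*

- (i) *The number*
$$\Gamma=\sup_{\xi\in C}\Big\{\sum_i\lambda_i\ell_i(\xi;q_i)-s(\xi)\Big\}$$
*equals $\lambda^T(\Phi-\Psi)$ if $a+w\in C_1^+$ and $z-b\in C_2^+$ for some $(w,z)\in D\times E$. Otherwise it equals $+\infty$.*
- (ii) *For $\xi\in C$, the functions $F(c)=(\xi'-u)^Tc$ and $G(c)=(\xi''-y)^Tc$ are admissible, and they give*
$$\lambda^T\Delta=\sum_i\lambda_i\ell_i(\xi;q_i)+\sigma-w^T\xi'-z^T\xi''. \tag{7}$$
- (iii) *For any admissible $F,G$ there is $\xi\in C$, depending only on $F$, $G$ and $\omega$, such that (7) holds with $\le$ in place of equality.*

*Proof* The expression in braces equals

$$\lambda^T(\Phi-\Psi)+[-a^T\xi'-S(\xi'|D)]+[b^T\xi''-S(\xi''|E)].$$

The closed convex set $D-C_1^+$ has support function $S(\cdot|D)$ on $C_1$ and $+\infty$ elsewhere. So the supremum of the first bracket over $C_1$ is $0$ if $-a\in D-C_1^+$, and $+\infty$ otherwise. The second bracket is treated in the same way. This proves (i). Part (ii) follows by substitution in (6).

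For (iii), $F(c)+u^Tc$ is the support function of a nonempty compact convex set. If that set missed $C_1$, strict separation would give $c\in C_1^+$ with $F(c)+u^Tc<0$. Hence it contains a point $\xi'\in C_1$, and $F(c)\ge(\xi'-u)^Tc$ for all $c$. Argue likewise for $G$, and use $\lambda\ge0$. $\square$

**Theorem 3.2** (Converse of weak duality) *Let $\omega$ be a base point such that*

- (I) *all the maps $a_i$ and $b_i$ are surjective, as is the case for complete kernels;*
- (II) *weighted weak duality holds at $\omega$.*

*Then*

$$\nu(\omega)\le\min\{n+m,\tau(K)\},$$

*and the functionals $F$ and $G$ may be taken linear.*

*Proof* If $\Lambda_J=\emptyset$, then $K_J=R^k$, and the functionals of Lemma 3.1(ii) with $\xi=0$ will do. We may therefore assume that $\tau(K)>N$.

By (II) and Lemma 3.1(i), $\Gamma\ge0$ for all $\lambda\in\Lambda^\circ$ and all directions. We claim that the same holds when $\lambda\in\Lambda$ has a zero coordinate $\lambda_j$.

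Suppose instead that $\Gamma<0$. Then the cone constraints hold and $\lambda^T(\Phi-\Psi)<0$. Neither fact depends on $q_j$. Fix $\lambda^\circ\in\Lambda^\circ$. Since $\lambda_j^\circ>0$, hypothesis (I) lets us change $q_j$ so that

$$\sum_i\lambda_i^\circ a_i(r_i)=a,\qquad\sum_i\lambda_i^\circ b_i(p_i)=b.$$

For $0<t<1$, the weight $(1-t)\lambda+t\lambda^\circ$ belongs to $\Lambda^\circ$ and gives the same $a$ and $b$. It is therefore feasible. Its weighted gap is negative for small $t$, contrary to (II). This proves the claim.

Next, the gradient of $\ell_i(\cdot;q)$ is $(-a_i(r),b_i(p))$, which can be any vector of $R^N$. Choose $\gamma_0\ge0$ with $-s(\xi)\le\sigma+\gamma_0|\xi|_\infty$, and take $\gamma>\gamma_0/\kappa$. Let $\mathcal L_i^0$ consist of $2N$ functions $\ell_i(\cdot;q)$ whose gradients are $\pm\gamma$ times the coordinate vectors. Consider any finite families

$$\mathcal L_i^0\subseteq\mathcal L_i\subseteq\{\ell_i(\cdot;q):q\in R^N\}.$$

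There is a constant $c$, depending only on the families $\mathcal L_i^0$, $\sigma$ and $\Lambda$, such that

$$W(\lambda,\xi)\le c-(\gamma\kappa-\gamma_0)|\xi|_\infty\quad\text{for all }\lambda\in\Lambda. \tag{8}$$

Thus Theorem 2.1 applies with $X=C$.

Consider the set of pairs $(J,\xi)$ that satisfy its conclusion. This set is nonempty and closed. Every $\Lambda_J$ with $|J|\le N$ is nonempty, so the set is compact by (8). It shrinks as the families grow. By the finite intersection property, one pair $(J,\xi)$ works for all the finite families. Therefore

$$\sum_i\lambda_i\ell_i(\xi;q_i)\ge s(\xi)\ge w^T\xi'+z^T\xi''-\sigma$$

for all $\lambda\in\Lambda_J$, all directions and all $(w,z)\in D\times E$. Lemma 3.1(ii) gives $\Delta\in K_J$. $\square$

**Remark 3.2** The set $J$ and the functionals may depend on $\omega$. Neither hypothesis can be omitted. To see this, take $K=R^k_+$, $e=(1,\dots,1)$, $C=R^N$, $D=E=\{0\}$ and $f=0$.

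First let all $h_i=0$, let $g_i=1$ for $i<k$, and let $g_k$ be a nonzero linear function of $r$. The dual is infeasible, so (II) holds, but $\nu\ge k-1$.

Next let all $g_i=|r|^2$, let $h_1=1-|p|^2$, and let $h_i=-1-|p|^2$ for $i>1$. The kernels are complete and $\Phi_1-\Psi_1\ge1$, so $\Psi-\Phi\notin K$. Again $\nu\ge k-1$. Thus the unweighted relation for a single cone cannot replace (II).

We now show that the bound is exact in every setting.

**Theorem 3.3** (Lower bound) *Let $K,e,C_1,C_2,D,E$ be as in Section 2, and put $\nu^*=\min\{n+m,\tau(K)\}$. There are smooth data $f,g,h$ with the following properties.*

- (I) *Each $f_i$ is a strongly convex-concave quadratic. The kernels are complete at every base point and are polynomials of degree at most four in the direction. They vanish, together with their gradients, at the zero direction.*
- (II) *Weighted weak duality holds at every base point. For each $\lambda\in\Lambda^\circ$, the two programs have feasible points with $\Phi=\Psi$.*
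- (III) *At some base point $\bar\omega$, $\nu(\bar\omega)=\nu^*$. Moreover, if $|J|<\nu^*$, no admissible $F,G$ give $\Delta\in K_J$ for all directions at $\bar\omega$, even for a single pair $(w,z)$.*

*Proof* Take $(w^0,z^0)\in D\times E$. Replace $f$ by $f+(x^Tw^0-y^Tz^0)e$, and translate $D$ and $E$ by $-w^0$ and $-z^0$. This changes neither the programs nor $\Delta$. So we may assume that $0\in D$ and $0\in E$, which makes both support functions nonnegative.

*The data.* Put

$$\chi(t)=t^4-2t^2,\qquad T(t,\eta)=\chi(t)+\chi'(t)(\eta-t).$$

Let $\hat t$ be the point of $[-1,1]$ nearest to $t$. Let $\operatorname{sgn}\eta=1$ for $\eta\ge0$ and $\operatorname{sgn}\eta=-1$ otherwise. Then

$$T(t,\hat t\,)\le0,\qquad T\big(-\tfrac12\operatorname{sgn}\eta,\eta\big)=\tfrac5{16}+\tfrac32|\eta|. \tag{9}$$

The inequality holds because $\chi\le0$ on $[-1,1]$ and $\chi$ is convex on each of the two remaining half-lines.

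Choose $H\subseteq I$ with $|H|=\tau(K)$ and $\Lambda_H=\emptyset$, and choose $J_0\subseteq H$ with $|J_0|=\nu^*$. Assign to each $i\in J_0$ a coordinate of $(r,p)\in R^N$, with different indices receiving different coordinates. Denote the assigned coordinate of a vector by $[\,\cdot\,]_i$. Let $J_1$ and $J_2$ be the sets of indices assigned to coordinates of $r$ and of $p$, respectively.

Let $U_1$ be the open set of pairs $(u,v)$ such that

$$u+\eta\in\operatorname{int}C_1,\qquad|v|^2>|u+\eta|^2+S(u+\eta|D)/\kappa\qquad\text{for all }\eta\in[-1,1]^n.$$

It contains a point $(\bar u,\bar v)$ with $\bar v\in C_2$. Choose a smooth $\theta_1\ge0$ with compact support in $U_1$ and $\theta_1(\bar u,\bar v)=1$.

Symmetrically, let $U_2$ consist of the pairs $(x,y)$ such that $y+\eta\in\operatorname{int}C_2$ and $|x|^2>|y+\eta|^2+S(y+\eta|E)/\kappa$ for all $\eta\in[-1,1]^m$. Choose $(\bar x,\bar y)\in U_2$ with $\bar x\in C_1$, and a corresponding function $\theta_2$.

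For a constant $M>0$ to be fixed later, define

$$
\begin{aligned}
f_i(x,y)&=|x|^2-|y|^2,\\
g_i(u,v,r)&=|r|^2+M\theta_1(u,v)\chi([r]_i),\\
h_i(x,y,p)&=-|p|^2-M\theta_2(x,y)\chi([p]_i).
\end{aligned}
$$

The last term of $g_i$ is present only for $i\in J_1$, and that of $h_i$ only for $i\in J_2$. Since $\chi\ge-1$, property (I) holds.

*Weak duality.* Consider a dual feasible point and a vector $\eta$ with $u+\eta\in C_1$. From $(u+\eta)^T(a+w)\ge0$ and $S(v|E)\ge0$ we get

$$\lambda^T\Psi\le\sum_i\lambda_i[\alpha_i(r_i)+a_i(r_i)^T\eta]+S(u+\eta|D). \tag{10}$$

The expression in square brackets equals

$$|u+\eta|^2-|v|^2-|\eta-r_i|^2+M\theta_1(u,v)\,T([r_i]_i,[\eta]_i),$$

with the last term present only for $i\in J_1$.

If $\theta_1(u,v)=0$, the choice $\eta=-u$ gives $\lambda^T\Psi\le0$. Otherwise $(u,v)\in U_1$. For $i\in J_1$, let $[\eta]_i$ be the point of $[-1,1]$ nearest to $[r_i]_i$, and let the other coordinates of $\eta$ be zero. This is consistent because the assigned coordinates are distinct. By (9), (10) and the definition of $U_1$,

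$$\lambda^T\Psi\le\Big(\sum_i\lambda_i\Big)\big(|u+\eta|^2-|v|^2\big)+S(u+\eta|D)\le0.$$

The symmetric argument gives $\lambda^T\Phi\ge0$ at every primal feasible point. Setting all variables other than $\lambda$ equal to zero gives feasible points with $\Phi=\Psi=0$. This proves (II) for every $M$.

*The defect.* Let $\bar\omega=(\bar x,\bar y,\bar u,\bar v)$. If $|J|<\nu^*$, the set $J\cup(H\setminus J_0)$ has fewer than $\tau(K)$ elements. Some $\lambda^J\in\Lambda$ therefore vanishes on it. Since $\Lambda_H=\emptyset$, we have $\sum_{i\in J_0}\lambda_i^J>0$. Let $\varepsilon>0$ be the least of these finitely many sums.

Put $o=(\bar u,\bar y)$. Choose $\gamma>0$ with $\kappa\gamma\ge|(w,z)|_\infty$ on $D\times E$, and put $B=\gamma+|o|+1$. Assume that $M\ge2B$.

Given admissible $F,G$, take $\xi$ from Lemma 3.1(iii) and put $\eta=\xi-o$. Let the $l$th coordinate of every $q_i$ be $B\operatorname{sgn}\eta_l$, except that $[q_i]_i=-\frac12\operatorname{sgn}[\eta]_i$ for $i\in J_0$. Direct substitution gives

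$$\ell_i(\xi;q_i)=|\bar x|^2+|\bar v|^2-|o|^2+|q_i|^2-2(o+q_i)^T\eta-M\,T([q_i]_i,[\eta]_i),$$

with the last term present only for $i\in J_0$.

In the last two terms, an ordinary coordinate contributes at most $-\gamma|\eta_l|$. By (9), the assigned coordinate contributes at most

$$\big(2|o|+1-\tfrac32M\big)|[\eta]_i|-\tfrac5{16}M\le-\gamma|[\eta]_i|-\tfrac5{16}M.$$

Also, $-w^T\xi'-z^T\xi''\le\kappa\gamma(|o|_1+|\eta|_1)$. Lemma 3.1(iii) now yields

$$(\lambda^J)^T\Delta\le c-\tfrac5{16}M\varepsilon,$$

where $c$ is independent of $M,J,F,G,w$ and $z$. For large $M$ the right-hand side is negative, so $\Delta\notin K_J$. Together with Theorem 3.2, this proves (III). $\square$

**Remark 3.3** Suppose that a common direction $q_1=\dots=q_k$ is imposed, both in the programs and in Definition 3.2. Repeat the construction with $J_0=I$, assigning the first coordinate of $r$ to every index. The choice of $\eta$ in the weak duality argument remains consistent, because all $r_i$ coincide. The directions in the defect argument also coincide, and for large $M$ they give $\lambda^T\Delta<0$ for every $\lambda\in\Lambda$.

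The defect is then $\tau(K)$. For $K=R^k_+$ it equals $k$, even when $n=m=1$. The bound $n+m$ is therefore a consequence of giving each objective its own direction.

When $\tau(K)\ge2$, the degree four in Theorem 3.3 cannot be lowered.

**Theorem 3.4** (Kernels of degree at most three) *Let $\tau(K)\ge2$. Suppose that, at $\omega$, the kernels are complete and are polynomials of degree at most three in the direction. Then weighted weak duality holds at $\omega$ if and only if $\nu(\omega)=0$. In that case, all $g_i(u,v,\cdot)$ and $-h_i(x,y,\cdot)$ are strongly convex quadratics.*

*Proof* In view of Theorem 3.1, assume weighted weak duality. Fix $(w,z)\in D\times E$ and $\lambda^\circ\in\Lambda^\circ$. Choose directions with $a_l(r_l)=-e_lw$ and $b_l(p_l)=e_lz$ for all $l\in I$.

Fix $j\in I$. Since $\tau(K)\ge2$, there is $\mu\in\Lambda$ with $\mu_j=0$. Choose $i$ with $\mu_i>0$. For arbitrary $r\in R^n$, put

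$$\delta=a_j(r)+e_jw,\qquad t=(2+|\delta|)^{-1},\qquad\lambda=(1-t)\mu+t\lambda^\circ.$$

Replace $r_j$ by $r$, and replace $r_i$ by a solution of

$$a_i(r_i)=-e_iw-(\lambda_j/\lambda_i)\delta .$$

The right-hand side is bounded independently of $r$, since $\lambda_j=t\lambda_j^\circ$ and $\lambda_i\ge\mu_i/2$. By completeness, $r_i$ can be kept in a bounded set. We have $a=-w$ and $b=z$, so both programs are feasible. Weighted weak duality now bounds $\lambda_j\alpha_j(r)$ from above. Hence

$$\alpha_j(r)\le c\,(2+|a_j(r)+e_jw|)\quad\text{for all }r. \tag{11}$$

Let $g_j(u,v,\cdot)$ have degree $d$ and leading form $Q$. Completeness gives $d\ge2$. The left-hand side of (11) is $-(d-1)Q(r)+O(|r|^{d-1})$, and the right-hand side is $O(|r|^{d-1})$. Thus $Q\ge0$, which excludes $d=3$. The quadratic form $Q$ is nonsingular by completeness, so it is positive definite. The same argument applies to $-h_j$.

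It follows that $\varphi_i(\xi)=\ell_i(\xi;(\xi'-u,\xi''-y))$ is a strongly concave quadratic. The function $\ell_i(\cdot;q)$ is its tangent plane at $(u+r,y+p)$, so $\ell_i(\cdot;q)\ge\varphi_i$.

For $\lambda\in\Lambda^\circ$, let $\xi^\lambda$ maximize $\sum_i\lambda_i\varphi_i-s$ on $C$. By the first-order optimality condition, $\xi^\lambda$ remains a maximizer when each $\varphi_i$ is replaced by its tangent plane at $\xi^\lambda$. The maximum is therefore nonnegative, by Lemma 3.1(i).

Strong concavity and $\kappa>0$ confine all these maximizers to one compact convex subset of $C$. On that subset, the maximum is nonnegative for all $\lambda\in\Lambda$, by continuity. The minimax theorem [15] gives $\xi\in C$ with $\sum_i\lambda_i\varphi_i(\xi)\ge s(\xi)$ for all $\lambda\in\Lambda$. Lemma 3.1(ii) yields $\nu(\omega)=0$. $\square$

Finally, we characterize defect zero for arbitrary complete kernels. The *$l$-fold pair* is the instance of (WHP) and (WHD) in which each quadruple $(f_i,g_i,h_i,e_i)$ is listed $l$ times. Its ordering cone is the closed convex cone whose dual is

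$$\Big\{(\lambda_{ij})\in R^{kl}_+:\ \Big(\sum_{j=1}^l\lambda_{ij}\Big)_{i\in I}\in K^+\Big\}.$$

This cone and the repeated vector $e$ satisfy the assumptions of Section 2.

**Theorem 3.5** (Repeated objectives) *Suppose that the kernels are complete at $\omega$. The following statements are equivalent:*

- (I) *$\nu(\omega)=0$;*
- (II) *weighted weak duality holds at $\omega$ for every $l$-fold pair;*
- (III) *weighted weak duality holds at $\omega$ for the $(n+m+1)$-fold pair.*

*Proof* Assume (I). Given weights and directions for the $l$-fold pair, move the total weight of the copies of objective $i$ to a copy with the least value of $\Delta_i$. This does not increase the weighted sum, and the resulting sum is nonnegative by (I). So the $l$-fold pair has defect zero, and Theorem 3.1 gives (II). Clearly (II) implies (III).

Assume (III), and apply Theorem 3.2 to the $(n+m+1)$-fold pair. At most $n+m$ copies are deleted, so a copy of each original objective survives. For $\lambda\in\Lambda$, place the weight $\lambda_i$ on a surviving copy of objective $i$. This gives $\lambda^T\Delta\ge0$, which is (I). $\square$

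**Example 3.1** For all $n$ and $m$, the number $n+m+1$ in Theorem 3.5 cannot be reduced. Take $k=1$, $K=R_+$, $e=1$, $C=R^N$, $D=E=\{0\}$ and $f=0$.

Choose positive probability vectors $\mu\in R^{n+1}$ and $\mu'\in R^{m+1}$ such that no nonempty proper partial sum of $\mu$ equals one of $\mu'$. Almost every pair has this property.

Let $\rho_0,\dots,\rho_n$ be the vertices of a regular simplex inscribed in the unit sphere of $R^n$, with barycentric coordinates $\pi_0,\dots,\pi_n$. For $\varepsilon>0$, put

$$Q(r)=(|r|^2-1)^2+\varepsilon\sum_{i<j}\pi_i(r)^2\pi_j(r)^2 .$$

This nonnegative quartic vanishes exactly at the vertices. By symmetry it has no linear term. Write $Q_d$ for its homogeneous part of degree $d$, and define

$$g(r)=-Q_0+c^Tr+Q_2(r)+\tfrac12Q_3(r)+\tfrac13Q_4(r).$$

Euler's identity gives $g-r^T\nabla g=-Q$.

For $\varepsilon=0$ we have $\nabla g(\rho_i)=c-\frac83\rho_i$. Hence the vectors $\nabla g(\rho_i)$ are affinely independent for small $\varepsilon>0$. Fix such an $\varepsilon$, and choose $c$ so that $\sum_i\mu_i\nabla g(\rho_i)=0$.

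Construct $\tilde Q$ and $\tilde g$ on $R^m$ from $\mu'$ in the same way, and put $h=-\tilde g-\delta$, with $\delta$ chosen below. Both kernels are complete. The weighted gap of the $l$-fold pair is

$$\sum_{j=1}^l\lambda_j\big[Q(r_j)+\tilde Q(p_j)\big]-\delta,\qquad\text{subject to }\ \sum_j\lambda_j\nabla g(r_j)=0,\quad\sum_j\lambda_j\nabla\tilde g(p_j)=0. \tag{12}$$

Let $\delta$ be the infimum of the first sum in (12) over the feasible points for $l=n+m$. Weighted weak duality then holds for the $(n+m)$-fold pair at every base point.

We claim that $\delta>0$. Otherwise, take a sequence along which the sum tends to zero and the weights converge. An index with positive limiting weight has $(r_j,p_j)$ tending to a pair of vertices, after passing to a subsequence. An index with zero limiting weight contributes nothing to the constraints in the limit, because $|\nabla g|=O(1+Q)$ and $|\nabla\tilde g|=O(1+\tilde Q)$.

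By affine independence, the limit is a nonnegative $(n+1)\times(m+1)$ matrix with row sums $\mu$ and column sums $\mu'$. It has at most $n+m$ positive entries. Its bipartite support graph has $n+m+2$ vertices and at most $n+m$ edges, so it is disconnected. No vertex is isolated. A component therefore gives equal nonempty proper partial sums of $\mu$ and $\mu'$, a contradiction.

On the other hand, take $l=(n+1)(m+1)$ and place the weights $\mu_i\mu_j'$ on all pairs of vertices. This point is feasible in (12) and has gap $-\delta<0$. By Theorem 3.5, the defect is positive at every base point.
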